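# Tight Rates to a Global Solution for Shuffling-Type Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Tran showed that shuffling SGD finds an $\hat\varepsilon$-accurate global solution of a class of over-parameterized non-convex problems with $O(n/\hat\varepsilon^{3/2})$ gradient evaluations. Under the same assumptions, we reduce this complexity to $O(n/\hat\varepsilon)$, which is optimal for worst-case data orders. For star-smooth-convex components with a common minimizer, we show that Random Reshuffling needs only $O(n+n^{2/3}/\hat\varepsilon)$ evaluations. At high accuracy we prove a matching lower bound, valid for every constant step size and every sequence of permutations. On this class, shuffling is therefore polynomially slower than independent sampling, in contrast with the convex case.

## 1 Introduction

Many training tasks have the finite-sum form

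$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^n f(w;i)\Big\},\tag{1}$$

with $n\ge2$ smooth, possibly non-convex components. Shuffling SGD visits each component once per epoch. The order may be fixed (Incremental Gradient), drawn once (Single Shuffling), or drawn independently and uniformly in every epoch (Random Reshuffling).

Without further structure, such methods can only be expected to find stationary points. Nguyen and Tran [1] obtained convergence to a global solution from an average Polyak–Łojasiewicz (PL) inequality, a generalized star-smooth-convex condition, and small variance at a solution. Their main theorem gives the complexity $O(n/\hat\varepsilon^{3/2})$ for all orders, and they left open whether random orders do better. This leads to the following question:

*What is the true complexity of shuffling SGD in this setting, and how much can the choice of order improve it?*

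**Contributions.**

- Under exactly the assumptions and the criterion of [1], a constant step size gives the complexity $O(n/\hat\varepsilon)$ for every order. This is tight for Incremental Gradient.
- For star-smooth-convex components, Random Reshuffling has complexity $O(n+n^{7/8}/\hat\varepsilon)$ under small variance and $O(n+n^{2/3}/\hat\varepsilon)$ under interpolation. The output is sampled from the early iterates of each epoch.
- The bound $n^{2/3}/\hat\varepsilon$ is optimal for constant step sizes, with no logarithmic gap. The lower bound holds for every inner iterate, even if the permutations are chosen with full knowledge of the problem.

### 1.1 Related Work

**Convex components.** Mishchenko et al. [2] and Nguyen et al. [3] analyze shuffling with inner steps of order at most $1/(nL)$, where $L$ is the smoothness constant. Under interpolation, this gives error $O(1/T)$ after $T$ epochs. Liu [4] allows steps of order $1/L$ and obtains $O(1/(nT))$ for Random Reshuffling. His coupling argument uses the non-expansiveness of convex gradient steps, which is unavailable here. Our Lemma 1 uses the shifted sequence introduced in [2] and also employed in [4].

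**PL and star-convexity conditions.** Ahn et al. [5] and Fan et al. [6] study shuffling when $F$ itself satisfies the PL inequality, which the average PL inequality does not imply. Gower et al. [7] prove the complexity $O(1/\hat\varepsilon)$ for independent sampling on interpolating smooth quasar-convex problems, including star-convex ones. We know of no earlier improvement of [1] under its own assumptions.

**Lower bounds.** Cha et al. [8] give lower bounds for arbitrary permutations on strongly convex and PL problems with gradient noise. Koren et al. [9] and Vansover-Hager et al. [10] store past samples in the iterate to prove lower bounds for non-smooth losses. We borrow that idea. Smoothness limits how quickly stored information can affect the loss, and this limit produces our exponent. We also use the approach of prescribing a trajectory and then interpolating it, familiar from performance estimation [11], through a dimension-free extension theorem [12, 13].

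## 2 Theoretical Setting

Write $[n]=\{1,\dots,n\}$. We use a constant inner step size $\alpha$ and put $\eta=n\alpha$.

**Algorithm 1 (Shuffling SGD).** Choose $\tilde w_0$. For $t=1,\dots,T$:

1. Set $w_0^{(t)}=\tilde w_{t-1}$ and choose a permutation $\pi^{(t)}$ of $[n]$.
2. For $k=1,\dots,n$, set $w_k^{(t)}=w_{k-1}^{(t)}-\alpha\nabla f(w_{k-1}^{(t)};\pi^{(t)}(k))$.
3. Set $\tilde w_t=w_n^{(t)}$.

Fix a global minimizer $w_*$ of $F$, and let $F_*=F(w_*)$ and $D=\|\tilde w_0-w_*\|$. The following assumptions, with their numbering, come from [1].

**Assumption 1.** Each component has a finite minimum $f_i^*$.

**Assumption 2.** Each component is $L$-smooth, that is, it has an $L$-Lipschitz gradient.

### 2.1 Average PL Condition

**Assumption 3.** For some $\mu>0$ and all $w$,

$$\frac1n\sum_{i=1}^n\|\nabla f(w;i)\|^2\ge\frac{2\mu}n\sum_{i=1}^n[f(w;i)-f_i^*].$$

This holds with $\mu=1$ for networks with a final bias layer and squared loss [1, Theorem 1].

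### 2.2 Variance at the Reference Solution

Let $\sigma_*^2=\frac1n\sum_i\|\nabla f(w_*;i)\|^2$. The definition in [1] takes an infimum over minimizers, but the proof there evaluates the variance at the reference point of Assumption 5, as we do.

**Assumption 4.** For a given $\varepsilon>0$ and some $P>0$, we have $\sigma_*^2\le P\varepsilon$.

The case $\sigma_*=0$ is called interpolation.

### 2.3 Generalized Star-Smooth-Convex Condition

Define

$$G(w;i)=\nabla f(w;i)-\nabla f(w_*;i),\qquad G_k^{(t)}=G(w_{k-1}^{(t)};\pi^{(t)}(k)),\qquad Y_t=\frac1n\sum_{k=1}^n\|w_k^{(t)}-w_0^{(t)}\|^2.$$

**Assumption 5.** There are $M>0$ and $N\ge0$ such that, for all $t$ and $k$ (almost surely, for random orders),

$$\|G_k^{(t)}\|^2\le M\langle G_k^{(t)},w_{k-1}^{(t)}-w_*\rangle+NY_t.$$

A component is *star-$M$-smooth-convex* if $\|G(w;i)\|^2\le M\langle G(w;i),w-w_*\rangle$ for all $w$. If every component has this property, Assumption 5 holds with $N=0$ for all step sizes and orders.

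## 3 Improved Convergence to a Global Solution

The analysis uses the quantities

$$Q_t=\frac1n\sum_{k=1}^n\|G_k^{(t)}\|^2,\qquad Z_k^{(t)}=\sum_{j=1}^k\nabla f(w_*;\pi^{(t)}(j)),\qquad U_t=\frac1{n^3}\sum_{k=1}^n\|Z_k^{(t)}\|^2.$$

In [1], the movement within an epoch is bounded by the distance to $w_*$. This introduces an expansion factor $1+O(\eta^3)$ and forces a small step size. Bounding the movement by $Q_t$ removes that factor.

**Lemma 1.** *Suppose that Assumption 5 holds, $\alpha\le1/(2M)$, and $16N\eta^2\le1$. Then*

$$\|\tilde w_t-w_*\|^2\le\|\tilde w_{t-1}-w_*\|^2-\frac\eta MQ_t+\frac{4(M^2+N)}M\eta^3U_t.$$

**Theorem 1 (any order).** *Suppose that Assumptions 1, 2, 3 and 5 hold, $\eta\le\min\{\frac n{2M},\frac1{2L}\}$, and $16N\eta^2\le1$. For every sequence of permutations and every $T\ge1$,*

$$\frac1T\sum_{t=1}^T[F(\tilde w_{t-1})-F_*]\le\frac{3MD^2}{\mu\eta T}+\Big(\frac32+2M^2\eta^2\Big)\frac{\sigma_*^2}\mu.$$

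The first term in [1, Theorem 2] has order $T^{-2/3}$. The variance term also improves: for $\eta\le1/(2M)$ its coefficient is at most $2/\mu$, whereas the coefficient $C_2/C_3$ in [1] exceeds $2/\mu$.

Random orders allow much larger steps. Early in an epoch, the next gradient is a fair sample of the unused components, and the few used components can be controlled by smoothness. Let $H(w)=\frac1n\sum_i\|G(w;i)\|^2$.

**Lemma 2.** *Suppose that Assumption 2 holds and Random Reshuffling is used. If $m\in[n]$ satisfies $L^2\alpha^2m^3\le n$, then*

$$\frac1m\sum_{k=0}^{m-1}\mathbb E H(w_k^{(t)})\le\frac{4n}m\,\mathbb EQ_t+\sigma_*^2.$$

**Theorem 2 (Random Reshuffling).** *Suppose that Assumptions 1 and 3 and the conditions of Lemmas 1 and 2 hold. Draw $\hat w$ uniformly from the iterates $w_k^{(t)}$ with $1\le t\le T$ and $0\le k<m$. Then*

$$\mathbb E[F(\hat w)-F_*]\le\frac{4MD^2}{\mu\alpha mT}+\Big(2+\frac{4(M^2+N)\eta^2}m\Big)\frac{\sigma_*^2}\mu.$$

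**Corollary 1.** *Suppose that Assumptions 1–5 hold. Put $\Lambda=\max\{L,M\}$ and $\hat\varepsilon=(1+3P/\mu)\varepsilon$.*

*(a) For any order, take $\eta=1/\max\{2\Lambda,4\sqrt N\}$. The error in Theorem 1 is at most $\frac{3MD^2}{\mu\eta T}+\frac{2\sigma_*^2}{\mu}$. Accuracy $\hat\varepsilon$ is reached with $O(n+n/\hat\varepsilon)$ gradient evaluations.*

*(b) If $N=0$, take $\alpha=n^{-5/8}/(3\Lambda)$ and $m=\lceil n^{3/4}\rceil$. The error in Theorem 2 is at most $\frac{12M\Lambda D^2}{\mu n^{1/8}T}+\frac{3\sigma_*^2}\mu$, and the complexity is $O(n+n^{7/8}/\hat\varepsilon)$.*

*(c) If $N=\sigma_*=0$, take $\alpha=1/(2\Lambda)$ and $m=\lceil n^{1/3}\rceil$. Then Random Reshuffling satisfies*

$$\mathbb E[F(\hat w)-F_*]\le\frac{8M\Lambda D^2}{\mu\,n^{1/3}\,T},$$

*and the complexity is $O(n+n^{2/3}/\hat\varepsilon)$.*

**Computational complexity.** Table 1 compares these bounds with earlier ones.

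*Table 1: Gradient evaluations needed for an optimality gap $\hat\varepsilon\le1$. Only the dependence on $n$ and $\hat\varepsilon$ is shown.*

| Setting | Sampling | Reference | Complexity |
|---|---|---|---|
| Convex, interpolation | Random Reshuffling | [4] | $O(n+1/\hat\varepsilon)$ |
| Star-convex, interpolation | Independent | [7] | $O(1/\hat\varepsilon)$ |
| Assumptions 1–5 | Any order | [1] | $O(n/\hat\varepsilon^{3/2})$ |
| Assumptions 1–5 | Any order | **Corollary 1(a)** | $O(n/\hat\varepsilon)$ |
| Same, $N=0$ | Random Reshuffling | **Corollary 1(b)** | $O(n+n^{7/8}/\hat\varepsilon)$ |
| Same, $N=\sigma_*=0$ | Random Reshuffling | **Corollary 1(c)** | $O(n+n^{2/3}/\hat\varepsilon)$ |
| Same, $N=\sigma_*=0$, small $\hat\varepsilon$ | Best order, constant step | **Corollary 2** | $\Omega(n^{2/3}/\hat\varepsilon)$ |

## 4 Lower Bounds

The classical example of two nearly parallel lines shows that a guarantee covering all orders cannot improve on the rate $1/T$.

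**Proposition 1.** *For all $n\ge2$, $T\ge1$ and $D>0$, there is a convex quadratic problem on $\mathbb R^2$, with $L=M=\mu=1$ and $N=\sigma_*=0$, on which Incremental Gradient with any inner step sizes in $[0,1]$ satisfies $F(w_k^{(t)})-F_*\ge D^2/(96T)$ for all $t\le T$ and $k\le n$.*

Our main lower bound applies to all orders simultaneously.

**Theorem 3.** *There are absolute constants $L_0,\mu_0,c_0>0$ with the following property. For every $n\ge2$, $T\ge n$, $\alpha>0$ and $D>0$, there are a problem (1) and an initial point of norm $D$ such that:*

*(a) Every component is minimized at $w_*=0$, is $L_0$-smooth, and satisfies the PL inequality with constant $\mu_0$. It is also star-convex and star-$L_0$-smooth-convex with respect to $w_*$.*

*(b) For every sequence of permutations,*

$$\min_{1\le t\le T,\ 0\le k\le n}[F(w_k^{(t)})-F_*]\ge\frac{c_0D^2}{n^{1/3}T}.$$

**Corollary 2.** *Consider the class in Theorem 3(a) with $D=1$, and let $\hat\varepsilon\le c_0n^{-4/3}/2$. The worst-case complexity of Algorithm 1, optimized over constant step sizes and ordering rules, is $\Theta(n^{2/3}/\hat\varepsilon)$. Random Reshuffling attains it.*

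To see where the exponent comes from, take $\alpha$ of order one. In each epoch, the hard instance produces about $m=n^{1/3}$ gradients of unit size, and all other gradients are small. The large steps move the iterate a distance of order $m$, in a direction that encodes $m$ components already used. Those components then have loss of order $m^2$, so $F$ remains of order $m^3/n=1$. They cannot be sampled again in this epoch, and the displacement is removed before the next one. Meanwhile, the squared distance to $w_*$ decreases by only $O(n^{1/3})$ per epoch.

## 5 Conclusion and Future Research

In the setting of [1], the optimal complexity for worst-case orders is $n/\hat\varepsilon$. For interpolating star-smooth-convex problems, Random Reshuffling gains a factor $n^{1/3}$ at high accuracy, and no order gains more with a constant step size.

Our bounds are tight in $n$ and $\hat\varepsilon$; we do not claim optimal dependence on $L$, $M$ and $\mu$. The instance in Theorem 3 depends on the step size and has dimension exponential in $n$. It remains open whether varying step sizes or moderate dimension allow faster rates, and whether the exponent $7/8$ in Corollary 1(b) can be reduced.

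---

# Supplementary Material

## A Preliminary Results for Shuffling SGD

We omit the epoch index when it is fixed. Since $F_*\ge\frac1n\sum_if_i^*$, Assumption 3 gives

$$F(w)-F_*\le\frac1{2\mu n}\sum_i\|\nabla f(w;i)\|^2\le\frac{H(w)+\sigma_*^2}\mu.\tag{2}$$

For $j<k$ we have $w_k-w_j=-\alpha\sum_{l=j+1}^kG_l-\alpha(Z_k-Z_j)$. By Cauchy–Schwarz,

$$\|w_k-w_j\|^2\le2\alpha^2\big((k-j)nQ+\|Z_k-Z_j\|^2\big),\qquad Y\le2\eta^2(Q+U).\tag{3}$$

Put $\xi_j=\nabla f(w_*;\pi(j))$. Because $\nabla F(w_*)=0$, we have $Z_0=Z_n=0$ and $Z_k=\sum_j(\mathbf 1_{j\le k}-k/n)\xi_j$. Thus $\|Z_k\|^2\le k(n-k)\sigma_*^2$, and for every order

$$U\le\sigma_*^2/6.\tag{4}$$

For a uniform permutation, $\mathbb E\langle\xi_j,\xi_l\rangle=-\sigma_*^2/(n-1)$ when $j\ne l$. This gives the standard identity $\mathbb E\|Z_k\|^2=\frac{k(n-k)}{n-1}\sigma_*^2$ (see [2]). By exchangeability and summation,

$$\mathbb E\|Z_k-Z_j\|^2\le(k-j)\sigma_*^2,\qquad\mathbb EU=\frac{n+1}{6n^2}\sigma_*^2\le\frac{\sigma_*^2}{4n}.\tag{5}$$

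## B Upper Bounds: Proofs of Lemmas 1–2, Theorems 1–2, and Corollary 1

### B.1 Proof of Lemma 1

Let $v_k=w_k-w_*+\alpha Z_k$. Then $v_k=v_{k-1}-\alpha G_k$, so

$$\|v_k\|^2=\|v_{k-1}\|^2-2\alpha\langle G_k,w_{k-1}-w_*\rangle-2\alpha^2\langle G_k,Z_{k-1}\rangle+\alpha^2\|G_k\|^2.$$

Summing over $k$ and using Assumption 5 and Cauchy–Schwarz gives

$$\|v_n\|^2\le\|v_0\|^2-\frac{2\eta}MQ+\frac{2\eta N}MY+2\eta^2\sqrt{QU}+\alpha\eta Q.$$

By (3), Young's inequality and the step size conditions,

$$\frac{2\eta N}MY\le\frac\eta{4M}Q+\frac{4N\eta^3}MU,\qquad2\eta^2\sqrt{QU}\le\frac\eta{4M}Q+4M\eta^3U,\qquad\alpha\eta Q\le\frac\eta{2M}Q.$$

The claim follows because $v_0=\tilde w_{t-1}-w_*$ and $v_n=\tilde w_t-w_*$. ∎

Let a bar denote the average over $t=1,\dots,T$. Telescoping Lemma 1 yields

$$\bar Q\le\frac{MD^2}{\eta T}+4(M^2+N)\eta^2\bar U.\tag{6}$$

### B.2 Proof of Theorem 1

Smoothness gives $\|G(w_0;\pi(k))\|^2\le2\|G_k\|^2+2L^2\|w_{k-1}-w_0\|^2$. Averaging over $k$ and using (3) and $\eta\le1/(2L)$, we get

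$$H(w_0)\le2Q+2L^2Y\le3Q+U.$$

By (4) and (6),

$$\frac1T\sum_tH(\tilde w_{t-1})\le\frac{3MD^2}{\eta T}+\Big(12M^2\eta^2+\frac74\Big)\frac{\sigma_*^2}6.$$

Now apply (2). ∎

### B.3 Proof of Lemma 2

Fix $k<m$ and split $H(w_k)$ into used and unused components. Given the past, $\pi(k+1)$ is uniform on the unused indices. Hence

$$\frac1n\mathbb E\sum_{j>k}\|G(w_k;\pi(j))\|^2=\frac{n-k}n\,\mathbb E\|G_{k+1}\|^2.$$

For $j\le k$, smoothness, (3) and (5) give

$$\mathbb E\|G(w_k;\pi(j))\|^2\le2\mathbb E\|G_j\|^2+4L^2\alpha^2(k-j+1)(n\mathbb EQ+\sigma_*^2).$$

Therefore

$$\mathbb EH(w_k)\le\mathbb E\|G_{k+1}\|^2+2\mathbb EQ+2L^2\alpha^2k(k+1)\big(\mathbb EQ+\sigma_*^2/n\big).$$

The average of $k(k+1)$ over $0\le k<m$ is at most $m^2/3$, and $L^2\alpha^2m^2\le n/m$. So the average of the right side is at most $(\frac nm+2+\frac{2n}{3m})\mathbb EQ+\frac2{3m}\sigma_*^2$. This implies the claim, since $m\le n$. ∎

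### B.4 Proof of Theorem 2

By (2) and Lemma 2,

$$\mu\,\mathbb E[F(\hat w)-F_*]\le\frac{4n}m\mathbb E\bar Q+2\sigma_*^2.$$

By (5) and (6), $\mathbb E\bar Q\le MD^2/(\eta T)+(M^2+N)\eta^2\sigma_*^2/n$. Substituting proves the theorem. ∎

### B.5 Proof of Corollary 1

Part (a) is Theorem 1 with $M\eta\le1/2$.

In (b), we have $L^2\alpha^2m^3\le8n/9$, $4M^2\eta^2/m\le4/9$ and $\alpha m\ge n^{1/8}/(3\Lambda)$. In (c), we have $\lceil n^{1/3}\rceil^3\le4n$ for $n\ge2$, so $L^2\alpha^2m^3\le n$. Theorem 2 gives both error bounds.

In each case the variance term is at most $3P\varepsilon/\mu$. Choose the smallest $T\ge1$ for which the first term is at most $\varepsilon$, and count $nT$ evaluations. ∎

## C Preliminary Results for the Lower Bound

From here on, $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide only absolute constants. In the two lemmas below, the constants in the conclusions depend only on those in the hypotheses.

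A *jet* is a triple $(x,a,g)$ consisting of a point, a value and a gradient. A family of jets is *compatible* if every pair satisfies

$$\|g-g'\|\lesssim\Delta,\qquad|a'-a-\langle g,x'-x\rangle|\lesssim\Delta^2,\qquad\text{where }\Delta=\|x-x'\|.\tag{7}$$

Given the first inequality, it suffices to check the second in one order. Compatibility is preserved when we add the values and gradients of two families over the same points. Also, (7) is automatic if both values are $O(\Delta^2)$ and both gradients are $O(\Delta)$. We then say that the pair is compatible *by size*.

**Extension theorem** ([12]; [13, Section 1 and Theorem 3.4]). *If a family of jets in $\mathbb R^d$ satisfies (7) with constant $K$, then there is a $CK$-smooth function $E:\mathbb R^d\to\mathbb R$ with $E(x)=a$ and $\nabla E(x)=g$ for every jet. The constant $C$ is absolute and does not depend on $d$.*

### C.1 Interpolation by Star-Convex PL Functions

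We call $f$ *2-homogeneous* if $f(\lambda w)=\lambda^2f(w)$ for all $\lambda\ge0$. If such an $f$ is nonnegative and $L$-smooth, then Euler's identity gives

$$\|\nabla f(w)\|^2\le2Lf(w)=L\langle\nabla f(w),w\rangle.\tag{8}$$

It is therefore star-convex and star-$L$-smooth-convex with respect to its minimizer $0$.

**Lemma 3.** *Let $(x_\omega,a_\omega,g_\omega)$ be a finite, nonempty, compatible family in $\mathbb R^d$ with*

$$\|x_\omega\|=D,\qquad0<a_\omega\le D^2,\qquad\|g_\omega\|^2\asymp a_\omega,\qquad\langle g_\omega,x_\omega\rangle=2a_\omega.$$

*Then there is a nonnegative, 2-homogeneous, $O(1)$-smooth function $f$ on $\mathbb R^{d+1}$ such that $\|\nabla f\|^2\gtrsim f$ everywhere, $f(x_\omega,0)=a_\omega$, $\nabla f(x_\omega,0)=(g_\omega,0)$, and*

$$f(x,0)\gtrsim\min_\omega\big(a_\omega+\|x-x_\omega\|^2\big)\quad\text{whenever }\|x\|=D.\tag{9}$$

*Proof.* By scaling, assume $D=1$.

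**A homogeneous extension.** Let $E$ be given by the extension theorem, and put $E^\circ(x)=\|x\|^2E(x/\|x\|)$ and $E^\circ(0)=0$. On the unit sphere,

$$\nabla E^\circ(x)=2E(x)x+\nabla E(x)-\langle\nabla E(x),x\rangle x.$$

This map is bounded and Lipschitz with constants $O(1)$, so $E^\circ$ is $O(1)$-smooth by homogeneity. It matches the jets because $\langle g_\omega,x_\omega\rangle=2a_\omega$.

**Positivity.** Let $\varrho(x)$ be the distance from $x$ to the union of the rays $\{\lambda x_\omega:\lambda\ge0\}$. Following the regularization idea of [14], set

$$\Pi(x)=\sup_v\{\varrho(v)^2-2\|v-x\|^2\}.$$

This function is 2-homogeneous, and $\varrho^2\le\Pi\le2\varrho^2$ by the triangle inequality. The function $\Gamma(v)=\|v\|^2-\varrho(v)^2$ is a supremum of affine functions, and

$$\Pi(x)=2\|x\|^2-\min_v\{\Gamma(v)+\|v-2x\|^2\}.$$

The minimum is a Moreau envelope of a convex function, so $\Pi$ is $O(1)$-smooth.

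Let $\lambda x_\omega$ be a point of the rays nearest to $x$. Smoothness and $\|g_\omega\|^2\lesssim a_\omega$ give $|E^\circ(x)-\lambda^2a_\omega|\le\lambda^2a_\omega/2+O(\varrho(x)^2)$. For a large constant $C$, the function $\phi=E^\circ+C\Pi$ thus matches the jets and satisfies

$$\phi(x)\asymp\lambda^2a_\omega+\varrho(x)^2.\tag{10}$$

If $\|x\|=1$, then $\varrho(x)^2=1-\lambda^2$ and $\|x-x_\omega\|\le2\varrho(x)$. Since $a_\omega\le1$, this proves (9) with $\phi(x)$ in place of $f(x,0)$.

**The PL inequality.** Put $h=\sqrt\phi$, which is positive away from $0$. Suppose that $\Pi(x)\le\epsilon_0\phi(x)$, where $\epsilon_0$ is a small constant. Then (10) gives $\varrho(x)^2\lesssim\epsilon_0\lambda^2a_\omega$, and hence

$$\|\nabla\phi(x)\|\ge\lambda\|g_\omega\|-O(\varrho(x))\gtrsim h(x).$$

Choose a smooth $\chi_0:\mathbb R\to[0,1]$ with $\chi_0(0)=1$ that vanishes on $[\epsilon_0,\infty)$, and let $\theta=\chi_0(\Pi/\phi)$. Then $\theta(x_\omega)=1$, and $\|\nabla h\|\gtrsim1$ wherever $\theta\ne0$.

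Since $\phi$ and $\Pi$ are smooth and nonnegative, and $\Pi\lesssim\phi$, both have gradients of size $O(h)$. The chain rule gives

$$\|\nabla h\|\lesssim1,\qquad\|\nabla^2h\|+\|\nabla\theta\|\lesssim h^{-1},\qquad\|\nabla^2\theta\|\lesssim h^{-2}.\tag{11}$$

Here a bound on a second derivative means a bound on the local Lipschitz constant of the gradient.

Choose two more smooth functions on $\mathbb R$:

- $\chi_1$ has compact support, equals $1$ on $[-1,1]$, and satisfies $|\chi_1'|\le1/2$.
- $\chi_2$ is supported in $[-1,1]$ and satisfies $\chi_2(0)=0$, $\chi_2'(0)=1$ and $|\chi_2(u)|+|u\chi_2'(u)|\le\epsilon_1$.

Here $\epsilon_1$ is a small constant. Such a $\chi_2$ is obtained from a fixed function $\chi$ by the rescaling $u\mapsto r\chi(u/r)$ with $r$ small. For $\ell\in\mathbb R$, define

$$q(x,\ell)=\ell+h\chi_1(\ell/h)-\theta h\chi_2(\ell/h),\qquad q(0,\ell)=\ell,\qquad f=q^2.$$

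Then $f$ is 2-homogeneous, $f(x,0)=\phi(x)$, and $\partial_\ell q(x_\omega,0)=0$. So $f$ has the required jets and satisfies (9).

Outside a region $|\ell|\le O(h)$ we have $f=\ell^2$. Inside it, (11) gives $|q|\lesssim h$, $\|\nabla q\|\lesssim1$ and $\|\nabla^2q\|\lesssim1/h$. Thus $\nabla f$ is locally $O(1)$-Lipschitz away from the origin. It is continuous at the origin by homogeneity, so $f$ is $O(1)$-smooth.

Finally, if $|\ell|\ge h$ or $\theta=0$, then $\partial_\ell q\ge1/2$. Otherwise $\nabla_xq=\nabla h+O(\epsilon_1)$, which has norm $\gtrsim1$ when $\epsilon_1$ is small. Hence $\|\nabla f\|^2=4f\|\nabla q\|^2\gtrsim f$. ∎

### C.2 Radial Motion at Constant Function Value

The next lemma allows one block of coordinates to move without any change in function value, provided other coordinates keep the points apart.

Let $0<\alpha\le1$ and $\beta>0$. For a nonnegative sequence $(r_j)_{j\in\mathbb Z}$, put $v_j=(r_{j+1}-r_j)/\alpha$. Call the sequence *$\beta$-admissible* if:

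- (A1) $|v_j|\lesssim\beta$ for all $j$;
- (A2) $|v_j|\lesssim r_j$ for $j\ne0$, and $|v_{j+1}-v_j|\lesssim\alpha\beta$ for $j\notin\{-1,0\}$;
- (A3) $|v_{-1}|,|v_0|,|v_1|\lesssim\sqrt\alpha\,\beta$, and $r_0v_0=0$.

**Lemma 4.** *Let $(r_j)$ be $\beta$-admissible and let $u,u'$ be unit vectors. Suppose that $\Delta\ge\|r_ju-r_lu'\|$ and $\Delta^2\gtrsim\alpha\beta^2|j-l|$. If $j=l=0$ and $u\ne u'$, suppose also that $\Delta^2\gtrsim\alpha\beta^2$. Then*

$$\|v_ju-v_lu'\|\lesssim\Delta,\qquad|\langle v_ju,\,r_lu'-r_ju\rangle|\lesssim\Delta^2.$$

*Proof.* If $\Delta\ge\beta$, both claims follow from (A1). Otherwise,

$$|r_j-r_l|\lesssim\alpha\beta|j-l|\lesssim\Delta^2/\beta\le\Delta,\qquad\text{so}\qquad r_j\|u-u'\|\lesssim\Delta.$$

By (A2) and (A3), $|v_j-v_l|\lesssim\alpha\beta|j-l|+\sqrt\alpha\beta\,\mathbf 1_{j\ne l}\lesssim\Delta$.

Moreover, $|v_j|\,\|u-u'\|\lesssim\Delta$. For $j\ne0$ this follows from (A2). For $j=0$ and $u\ne u'$, it follows from (A3) and $\Delta\gtrsim\sqrt\alpha\beta$. This proves the first claim.

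The inner product has absolute value at most $|v_j||r_l-r_j|+\frac12|v_j|r_j\|u-u'\|^2$. The first term is $O(\beta\cdot\Delta^2/\beta)$. The second is $O(\Delta^2)$, because $|v_j|r_j\lesssim r_j^2$ for every $j$. ∎

## D Lower Bounds: Proofs of Proposition 1, Theorem 3, and Corollary 2

### D.1 Proof of Proposition 1

For $0<\nu\le1/2$, let $u_\pm=(\sqrt\nu,\pm\sqrt{1-\nu})$ and $r_\pm=\langle u_\pm,w\rangle$. Let the first $\lfloor n/2\rfloor$ components be $r_+^2/2$ and the others be $r_-^2/2$. With $w_*=0$, these have the stated constants. Start at $(D,0)$, where $r_\pm=D\sqrt\nu$.

A step of size $\alpha\in[0,1]$ on a component of the first kind maps

$$(r_+,r_-)\mapsto\big((1-\alpha)r_+,\ r_-+\alpha(1-2\nu)r_+\big),$$

and the second kind is symmetric. Both residuals stay nonnegative. Their sum $\Sigma$ decreases by $2\nu$ times the decrease of the selected residual. So one step multiplies $\Sigma$ by at least $1-2\alpha\nu$, and a whole run of steps of one kind multiplies it by at least $1-2\nu$.

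Each kind makes up at least a third of the components, so $F\ge\Sigma^2/12$. Thus $F\ge\nu D^2/12$ as long as $\Sigma$ is at least half its initial value.

In the order $1,\dots,n$ there are $2T$ runs. Taking $\nu=1/(8T)$ proves the claim. ∎

### D.2 Proof of Theorem 3

All instances below are 2-homogeneous, so it suffices to treat one value of $D$ in each case.

If $\alpha>1$, take $f(w;i)=w^2$ on $\mathbb R$. Then $|w|$ never decreases.

If $\alpha\le\min\{1,200n^{-2/3}\}$, use the instance of Section D.1 with $\nu=1/(800n^{1/3}T)$. Since $2\alpha\nu nT\le1/2$, every order has $F\ge D^2/(9600n^{1/3}T)$ throughout.

It remains to treat $200n^{-2/3}\le\alpha\le1$. We prescribe the trajectory of every order, check that the resulting jets are compatible, and apply Lemma 3.

#### Step 1: Parameters and profiles

Set

$$\tau=n^{1/3},\qquad m=\lceil\tau/\alpha\rceil,\qquad R=\tau\sqrt\alpha,\qquad\delta=1/R,\qquad n_1=\lceil0.6n\rceil.$$

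Then $m\le n/100$, $n_1+m\le0.7n$, $14\le R\le\tau$, and

$$\tau\le\alpha m\le2\tau,\qquad mR^2\ge n,\qquad\alpha n\delta^2=\tau,\qquad\alpha\delta=\sqrt\alpha/\tau\ge\tau^{-2}.\tag{12}$$

*Growth profile.* Let $\psi(u)=\sin^4(\pi u/2)$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Both $\psi$ and $\psi'$ are Lipschitz. Define

$$\rho_j=0\quad(j\le0),\qquad\rho_j=\psi\Big(\frac{j+1/\alpha}m\Big)\quad(j\ge1).$$

Thus $\rho_j=1$ for $j\ge m$. We check that $r_j=\beta\tau\rho_j$ is $\beta$-admissible for every $\beta>0$.

For $j<0$ we have $v_j=0$. For $j\ge1$,

$$0\le v_j\lesssim\frac{\beta\tau}{\alpha m}\le\beta,\qquad|v_{j+1}-v_j|\lesssim\frac{\beta\tau}{\alpha m^2}\le\alpha\beta.$$

Concavity of $\psi^{1/4}$ on $[0,\infty)$ gives $\rho_{j+1}\le(1+\alpha)^4\rho_j$ for $j\ge1$, so $v_j\le15r_j$. Finally, $r_0=0$ and $\rho_1\lesssim\tau^{-4}$. Hence $v_0\lesssim\beta/(\alpha n)\le\sqrt\alpha\beta$ and $v_1\le15\alpha v_0$.

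In particular, $(R\rho_j)$ is $\sqrt\alpha$-admissible and $(\rho_j)$ is $(1/\tau)$-admissible.

*Return profile.* Let $\bar r_k=R-(R-1)\psi(10k/n-7)\ge1$. Its velocities are $O(R/(\alpha n))=O(1/\tau)$, and their successive differences are $O(1/(n\tau))=O(\alpha/\tau)$. The velocities vanish unless $0.7n-1<k<0.8n$. So $(\bar r_k)$ is $(1/\tau)$-admissible.

*A scalar potential.* On $[0,3]$, define

$$V(0)=0,\qquad V'(p)=\min\Big\{p,\ \max\Big\{2-p,\frac1{3\alpha m}\Big\}\Big\},\qquad W(p)=\min\{p,1\}.$$

The functions $V'$ and $W$ are 1-Lipschitz, $0\le V'\le W$, and $W^2/2\le V\le5W^2/2$.

Let $p_0=3$ and $p_{j+1}=p_j-\alpha V'(p_j)$. This sequence is nonnegative and nonincreasing. It decreases by at least $1/(3m)$ per step while it exceeds $1$, and contracts by the factor $1-\alpha$ afterwards. Hence

$$p_j=3-\frac j{3m}\quad(j\le3m),\qquad p_{6m}\le1,\qquad p_{7m}\le e^{-\tau}\le\alpha\delta.\tag{13}$$

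#### Step 2: The trajectories

We construct $T+1$ epochs. A *state* is a possible history of indices just before a step. For a state, let $t$ be its epoch, let $I$ be the set of indices already used in that epoch, and let $k=|I|<n$.

Put $A_1=[n_1]$, and let $A_{t+1}$ be the set of the first $n_1$ indices of epoch $t$. Let $j=\min\{|I\cap A_t|,7m\}$. A step with index $i\notin I$ is *active* if $i\in A_t$ and $j<7m$. Thus $j$ counts the active steps taken so far in the epoch. Since $|I\cap A_t|\ge k-0.4n$,

$$k\ge n/2\quad\Longrightarrow\quad j=7m.\tag{14}$$

Let $S_t$ be the set of indices of the first $m$ active steps of epoch $t$.

To each state we assign a point

$$x=\big(c,\ (p^t,b^t,z^t,y^t)_{t=1}^{T+1}\big).$$

Here $c,b^t\in\mathbb R^n$ and $p^t\in\mathbb R$. Each of $z^t$ and $y^t$ lies in a space with an orthonormal basis $\{e_S:S\subseteq[n]\}$. Set

$$c=-\alpha\delta\Big(\mathbf 1_I-\frac kn\mathbf 1\Big).$$

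The block of the current epoch is

$$p^t=p_j,\qquad z^t=(R\rho_{j-m}+\bar r_k-R)\,e_{S_t},\qquad y^t=\rho_{k-n_1}e_{A_{t+1}}.$$

The vector $b^t$ starts at zero. An active step with index $i$, taken when the count is $j$, sets $b_i^t=-\alpha W(p_j)$.

The coefficients of $e_{S_t}$ and $e_{A_{t+1}}$ vanish until these sets are determined, so $x$ depends only on the history. Before epoch $t$, block $t$ equals $(3,0,0,0)$. After epoch $t$, it keeps the value given by the formulas at $k=n$, where $z^t=e_{S_t}$ and $y^t=e_{A_{t+1}}$. The vector $c$ returns to zero at $k=n$.

A state is an *$i$-state* if $i\notin I$. For an $i$-state, let $x^+$ be the point after appending $i$, and define

$$g=\frac{x-x^+}\alpha,\qquad a=\delta^2\Big(1+\frac{\alpha k}n\Big)+\mathbf 1_{\rm active}V(p_j).$$

The $c$-part of $g$ has norm $\asymp\delta$. On an active step, its $(p,b)$-part has squared norm $\asymp V(p_j)$. Growth of $z$ contributes norm $O(\sqrt\alpha)$ and occurs only on active steps with $V(p_j)\ge1/2$. The remaining parts have norm $O(1/\tau)=O(\delta)$. Together with (12), this gives

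$$\|g\|^2\asymp a,\qquad\delta^2\le a\le3,\qquad\alpha\sum_{\text{steps of one epoch}}a\lesssim\tau.\tag{15}$$

#### Step 3: Separation of states

Take two states, mark the second by primes, and let $\Delta=\|x-x'\|$. Since $|k-k'|\le|I\triangle I'|$,

$$\Delta^2\ge\|c-c'\|^2=\alpha^2\delta^2\Big(|I\triangle I'|-\frac{(k-k')^2}n\Big)\ge\alpha^2\delta^2|I\triangle I'|\Big(1-\frac{|k-k'|}n\Big).\tag{16}$$

In particular, $I\ne I'$ implies $\Delta\ge\alpha\delta/2$.

If $\Delta<1$, then one of the following holds:

- **(I)** The states lie in the same epoch $t$ and have the same set $A_t$.
- **(II)** They lie in consecutive epochs $t$ and $t+1$ and have the same set $A_{t+1}$. The earlier state has $k>0.7n$. The later state has $p^{t+1}>2$ and $k<n/2$.

Indeed, for states in the same epoch, different sets $A_t$ would give distance $\sqrt2$ in the block $y^{t-1}$.

For states in different epochs, let $t$ be the earlier epoch. The later state has $\|y^t\|=\|z^t\|=1$. So the earlier one has $y^t\ne0$ and $\|z^t\|<2$, which by (14) forces $k>0.7n$. Both blocks $y^t$ are then basis vectors, so the sets $A_{t+1}$ agree. The earlier state has $p^{t+1}=3$, so the later one has $p^{t+1}>2$. By (13) and (14), it lies in epoch $t+1$ with $k<n/2$.

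#### Step 4: Compatibility

Fix $i$. We write the jets $(x,a,g)$ of the $i$-states as a sum of five families and check each one.

*(0) The $c$-part.* Let $\mathbf e_i$ be the $i$th coordinate vector of $\mathbb R^n$. The value $\delta^2(1+\alpha k/n)$ and the gradient $\delta(\mathbf e_i-\mathbf 1/n)$ form the jet of the affine function $\delta^2+\delta\langle\mathbf e_i-\mathbf 1/n,c\rangle$. This family is compatible.

The other four families have values and gradients $O(1)$, so pairs with $\Delta\ge1$ are compatible by size. For each of them, we may assume that $\Delta<1$ and that the unprimed jet is nonzero. When applying Lemma 4, we choose an arbitrary unit vector for any direction not yet determined; its radius and velocity are both zero.

*(1) The $(p,b)$-part.* On an active step, the value is $V(p_j)$, and the gradient has entries $V'(p_j)$ at $p^t$ and $W(p_j)$ at $b_i^t$. Otherwise the jet is zero.

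Case (II) cannot occur. There, the earlier step is inactive by (14). Since $i$ is still unused in the earlier state, $i\notin A_{t+1}$, so the later step is inactive too.

Thus (I) holds, $i\in A_t$, and $b_i^t=0$ in both states. If both steps are active, (7) follows because $V'$ and $W$ are Lipschitz.

Otherwise $j'=7m$ and $I\ne I'$, so $\Delta\ge\alpha\delta/2$. The formula for an active step, evaluated at $p_{7m}$, would give a compatible jet. By (13), that jet has value $O(\Delta^2)$ and gradient $O(\Delta)$. Replacing it by zero preserves (7).

*(2) Growth of $z$.* The value is zero. On an active step, the gradient is $-R(\rho_{j-m+1}-\rho_{j-m})e_{S_t}/\alpha$ in the block $z^t$. It is nonzero only if $m\le j<2m$, in which case $p_j>7/3$.

As in (1), case (I) holds and $i\in A_t$. Also $p_{j'}>4/3$, so the primed step is active and $k,k'<n/2$. In both states, every nonzero entry of $b^t$ equals $-\alpha$. Hence $\Delta^2\ge\alpha^2|j-j'|$. If $j=j'=m$ and $S_t\ne S_t'$, the supports of these vectors differ, so $\Delta\ge\alpha$. Lemma 4 with $\beta=\sqrt\alpha$ and indices $j-m$, $j'-m$ gives (7).

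*(3) Growth of $y$.* The value is zero, and the gradient is $-(\rho_{k-n_1+1}-\rho_{k-n_1})e_{A_{t+1}}/\alpha$ in the block $y^t$. It is nonzero only if $0.6n\le k<0.7n$, which excludes (II).

Since $|k-k'|\le0.7n$, (16) gives $\Delta^2\gtrsim\alpha\tau^{-2}|I\triangle I'|$. If $k=k'=n_1$, then $I=A_{t+1}$ and $I'=A_{t+1}'$. Lemma 4 therefore applies with $\beta=1/\tau$ and indices $k-n_1$, $k'-n_1$.

*(4) Return of $z$.* The value is zero, and the gradient is $-(\bar r_{k+1}-\bar r_k)e_{S_t}/\alpha$ in the block $z^t$. It has norm $O(1/\tau)$ and is nonzero only if $0.7n-1<k<0.8n$.

If $k'<n/2$, then $0.1n\le k-k'\le0.8n$. By (16), $\Delta^2\gtrsim\alpha^2\delta^2n\ge\tau^{-2}$, so the pair is compatible by size.

If $k'\ge n/2$, then (I) holds, and the two blocks $z^t$ are $\bar r_ke_{S_t}$ and $\bar r_{k'}e_{S_t'}$. By (16), $\Delta^2\gtrsim\alpha\tau^{-2}|k-k'|$. Lemma 4 applies with $\beta=1/\tau$.

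Adding the five families shows that the jets of the $i$-states are compatible.

#### Step 5: Lifting to a sphere

Lemma 3 requires points of equal norm that satisfy Euler's identity. We obtain both with one extra coordinate and a small correction of the gradients.

We have $\|c\|^2\le\tau$, $\|b^t\|^2\le7m\alpha^2\le14\tau$, $|p^t|\le3$ and $\|y^t\|\le1$. Also $\|z^t\|\le1$, except in the current epoch, where $\|z^t\|\le R\le\tau$. Hence $\|x\|^2\lesssim T\tau$.

Let $D^2=KT\tau$, where $K$ is a sufficiently large absolute constant. The implied constants in this step do not depend on $K$. Since $T\ge n$, we have $D\ge\tau^2$. Define

$$s=\sqrt{D^2-\|x\|^2}\ge D/2,\qquad\hat x=(x,s),\qquad\bar g=\frac{\hat x-\hat x^+}\alpha=\Big(g,\frac{s-s^+}\alpha\Big).$$

The block $z^t$ contributes $O(R\sqrt\alpha)=O(\alpha\tau)$ to $\langle g,x\rangle$, and the other blocks contribute $O(1)$. By (12),

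$$\frac{|s-s^+|}\alpha=\frac{\big|2\langle g,x\rangle-\alpha\|g\|^2\big|}{s+s^+}\lesssim\frac{1+\alpha\tau}{\tau^2}\lesssim\alpha\delta.$$

In particular, $\|\bar g\|^2\asymp a$. Now put

$$\kappa=\frac{2a-\alpha\|\bar g\|^2/2}{D^2-\alpha^2\|\bar g\|^2/2},\qquad\hat g=(1-\alpha\kappa)\bar g+\kappa\hat x.$$

Since $\|\hat x\|=\|\hat x^+\|$, we have $\langle\bar g,\hat x\rangle=\alpha\|\bar g\|^2/2$. Substitution gives

$$\langle\hat g,\hat x\rangle=2a,\qquad\hat x-\alpha\hat g=(1-\alpha\kappa)\hat x^+,\qquad|\kappa|\lesssim a/D^2.\tag{17}$$

Moreover, $\|\hat g-\bar g\|=|\kappa|D\lesssim a/D$. Thus $\|\hat g\|^2\asymp a$ and $\|\hat g-(g,0)\|\lesssim\alpha\delta$.

We check that the jets $(\hat x,a,\hat g)$ of the $i$-states are compatible. Lifting does not decrease distances. If $\Delta\ge\alpha\delta/2$, the correction $\hat g-(g,0)$ is compatible by size, and Step 4 covers the rest.

If $\Delta<\alpha\delta/2$, then $I=I'$, so (I) holds. The two states have the same $(t,k,j)$, and their steps are both active or both inactive. These data determine $a$, $\|x\|$, $\|x^+\|$ and $\|g\|$, and hence also $s$, $s^+$ and $\kappa$. Therefore

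$$\hat g-\hat g'=(1-\alpha\kappa)(g-g',0)+\kappa(\hat x-\hat x'),$$

$$\langle\hat g,\hat x'-\hat x\rangle=(1-\alpha\kappa)\langle g,x'-x\rangle-\kappa\Delta^2/2.$$

By Step 4 and $a=a'$, these are $O(\Delta)$ and $O(\Delta^2)$ respectively.

For each $i$, let $f(\cdot;i)$ be the function that Lemma 3 provides for these jets. By that lemma and (8), part (a) of the theorem holds with absolute constants.

Start Algorithm 1 at $(\hat x,0)$, where $x$ is the point of the empty history. By (17), homogeneity and induction, the iterate after any history is $\lambda(\hat x,0)$. Here $x$ is the point of that history, and $\lambda$ is the product of the factors $1-\alpha\kappa$ along it. By (15),

$$\sum\alpha|\kappa|\lesssim T\tau/D^2=1/K.$$

For large $K$, every factor is positive and $\lambda\ge1/2$.

#### Step 6: The loss stays large

We show that $F(\hat x,0)\gtrsim1$ at every state of the first $T$ epochs and at the first state of epoch $T+1$.

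*Case $j\le2m$.* At least $n_1-2m\ge n/2$ indices of $A_t$ are unused. Each of them has $f((\hat x,0);i)\ge V(p_j)\ge1/2$. Hence $F(\hat x,0)\ge1/4$.

*Case $j>2m$ and $k\le0.7n$.* Here $z^t=Re_{S_t}$. Fix $i\in S_t$. In an $i$-state of epoch $t$, the coordinate of $z^t$ along $e_{S_t}$ is zero, because that state has not used $i$. In any other epoch, $\|z^t\|\le1$. So every $i$-state is at distance at least $R-1$. By (9) and (12),

$$F(\hat x,0)\gtrsim m(R-1)^2/n\gtrsim1.$$

*Case $k>0.7n$.* Here $y^t=e_{A_{t+1}}$. Fix $i\in A_{t+1}$, and consider an $i$-state at distance less than $1$. Its block $y^t$ has a nonzero coordinate along $e_{A_{t+1}}$, so its history used $i$ in epoch $t$. This excludes (I). By (II), it lies in epoch $t+1$, has the same set $A_{t+1}$, and has $p^{t+1}>2$. Its step is therefore active, with value at least $1/2$.

All other $i$-states are at distance at least $1$. By (9), $f((\hat x,0);i)\gtrsim1$ for all $n_1$ indices $i\in A_{t+1}$. Hence $F(\hat x,0)\gtrsim1$.

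Since $\lambda\ge1/2$ and $F_*=0$, every iterate of every order satisfies

$$F(w_k^{(t)})-F_*\gtrsim1=\frac{D^2}{Kn^{1/3}T}.$$

This proves part (b). ∎

### D.3 Proof of Corollary 2

Let $T=\lceil c_0/(n^{1/3}\hat\varepsilon)\rceil-1$. Then $T\ge n$ and $c_0/(n^{1/3}T)>\hat\varepsilon$. For each constant step size, Theorem 3 gives an instance on which no order produces an $\hat\varepsilon$-accurate iterate within $nT\gtrsim n^{2/3}/\hat\varepsilon$ evaluations.

Corollary 1(c) gives the matching upper bound, because $n\lesssim n^{2/3}/\hat\varepsilon$ in this range. ∎
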